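# Dimensionality estimation without distances or manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that for every point of a sample we are told its $k$ nearest neighbors in order, but no distances and not even the dimension of the ambient space. Existing dimension estimators for such data assume a density on a manifold. We remove this assumption. We prove that a matching between two atomless distributions on Euclidean spaces that preserves distance comparisons must preserve all local dimensions larger than one. From this we obtain a single estimator that converges to $\max\{1,d\}$ for every distribution of dimension $d>0$, integer or not, when $k$ is proportional to the sample size $n$. Both restrictions are needed. Dimensions in $(0,1]$ cannot be told apart by any comparisons, and no two positive dimensions can be told apart if $k$ is smaller than $n$ by more than polylogarithmic factors.

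## 1 INTRODUCTION

We study whether the intrinsic dimension of a dataset can be inferred from comparisons of distances alone. When distances are observed, the problem has a general solution. The classical estimators were designed for attractors of dynamical systems, which are not manifolds (Grassberger and Procaccia, 1983), and nearest neighbor distances reveal the dimension of every distribution that has one (Young, 1982; Cutler and Dawson, 1989).

Much less is known without distances. Kleindessner and von Luxburg (2015) gave two estimators based on the unweighted $k$-nearest neighbor graph and proved them consistent for regular densities on flat domains. Related graph statistics are studied by Brito et al. (2013) and Atamanchuk et al. (2023). All of them compare a local statistic with its value under Lebesgue measure, so they rely on the data looking like $\mathbb R^d$ at small scales. Serra and Mandjes (2017) use two neighborhood graphs with a known ratio of radii, which is numerical information.

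Why should comparisons carry the dimension of anything but a manifold? They do not change if all distances are raised to a power $\alpha\in(0,1)$, whereas the dimension is divided by $\alpha$. The new metric even embeds in Hilbert space (Schoenberg, 1937). So a positive answer has to come from a rigidity of finite-dimensional spaces. Such rigidity was suggested by Shepard (1966) and proved by Kleindessner and von Luxburg (2014), Terada and von Luxburg (2014) and Arias-Castro (2017). Their theorems concern samples that fill an open set and are re-embedded in a space of the same dimension, so they presuppose what we want to estimate.

In this paper we show that no regularity is needed. Hausdorff and packing dimension are invariants of distance comparisons as soon as they exceed one, for arbitrary atomless distributions and arbitrary ambient dimensions (Theorem 1). We turn this into an estimator that is consistent for all distributions of dimension at least one (Main Theorem). We then show that the threshold one is exact, and that the length of the neighbor lists we use is optimal up to polylogarithmic factors (Theorems 8 and 9).

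## 2 OUR ESTIMATOR

**Setup and problem statement.** The lower and upper local dimension of a probability measure $\mu$ on $\mathbb R^D$ are

$$\underline d_\mu(x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r},\qquad \overline d_\mu(x)=\limsup_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.$$

They define the Hausdorff and the packing dimension of $\mu$, respectively. We say that $\mu$ *has dimension $d$* if both equal $d$ almost everywhere. This property, known as exact dimensionality, holds for every density on a $d$-dimensional submanifold. It also holds for all self-similar measures (Feng and Hu, 2009) and for ergodic hyperbolic measures of smooth diffeomorphisms (Barreira et al., 1999).

Let $x_1,\dots,x_n$ be an i.i.d. sample from $\mu$. For each $i$ we observe the *list* of indices of the $k$ nearest neighbors of $x_i$, from nearest to farthest, with ties broken arbitrarily. Equivalently, we observe the directed, unweighted nearest neighbor graphs with parameters $1,\dots,k$. We do not know $D$, and we want to infer $d$.

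Logarithms are to base 2 and $H$ denotes Shannon entropy. We write $[x]_j=\lfloor 2^jx\rfloor$, taken coordinatewise. This identifies the dyadic cube of *level* $j$ that contains $x$. We use two standard facts.

**(F1)** If $\nu\le C\mu$, then $\nu$ and $\mu$ have the same local dimensions $\nu$-almost everywhere. This follows from differentiation of measures (Mattila, 1995, Chapter 2).

**(F2)** If $X\sim\nu$ is bounded, all limit points of $H([X]_j)/j$ lie between $\operatorname{ess\,inf}\underline d_\nu$ and $\operatorname{ess\,sup}\overline d_\nu$ (Fan et al., 2002).

### 2.1 Estimator based on Consensus of Embeddings

We consider all point configurations that could have produced a large part of the lists, and look for a measurement of dimension on which they agree.

Call $A\subseteq\{1,\dots,n\}$ a *clique* if each of its members is on the list of every other one. For $C\in\mathbb N$, a *$C$-embedding* is a family of points $x_i^*\in[0,1]^C$, indexed by a clique $A$ with $|A|\ge n/C$, such that

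1. $\|x_i^*-x_j^*\|\le\|x_i^*-x_l^*\|$ whenever $i,j,l\in A$ and $j$ precedes $l$ on the list of $i$;
2. every ball of radius $r$ contains at most $Cr^{1/C}n+n^{2/3}$ of the points.

For a probability measure $\nu$ on $[0,1]^C$ and $X\sim\nu$ let

$$e_j(\nu)=\max\Big\{1,\ \frac1j\int_{[0,1]^C}H([X+\zeta]_j)\,d\zeta\Big\}.$$

We have $e_j\le 2C$. The function $e_j$ is weakly continuous, because for almost every $\zeta$ the boundaries of the shifted cubes are $\nu$-null. We evaluate $e_j$ on an embedding through its empirical measure.

Call $C$ *admissible* if a $C$-embedding exists and there is a convex combination $e$ of the functions $e_j$, $C\le j\le\sqrt{\log n}$, whose values on any two $C$-embeddings differ by at most $1/C$. For the largest admissible $C$ and a corresponding $e$, our estimator is

$$E_{\rm CON}:=\text{the value of $e$ on some $C$-embedding}.$$

If no $C$ is admissible, we set $E_{\rm CON}=1$. All choices are made by a fixed rule that depends only on the lists.

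### 2.2 Why the Embeddings Agree

We first describe the mechanism informally. If the dimension exceeds one, a thin spherical shell around a center $x$ meets many small clusters of data that lie far apart. Move $x$ slightly. Within each cluster all squared distances to the center change by nearly the same amount, but two clusters are shifted against each other by some $\tau$. In any other embedding they are shifted by some $\tau^*$. Passing back and forth between the two clusters and the two centers produces a ruler, with steps $\tau$ in one space and $\tau^*$ in the other. So the unknown monotone transformation of distances is locally affine, and this rules out a change of dimension.

Several ingredients have a history. Rulers built from comparisons are the standard sequences of measurement theory (Krantz et al., 1971). Passing to scales with maximal branching is due to Furstenberg (2008). Perturbing a projection so that its fibers create sums is used by Orponen (2024) and Wu (2025). Deriving invariance from recurrence and shearing follows Ratner's method, as used by Lindenstrauss (2006). We need none of their results.

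## 3 CONSISTENCY

**Main Theorem (Consistency of $E_{\rm CON}$)** *Let $\mu$ be any probability measure on $\mathbb R^D$ that has dimension $d>0$. If $\liminf k/n>0$, then $E_{\rm CON}\to\max\{1,d\}$ almost surely as $n\to\infty$.*

The theorem rests on a geometric statement. We write points of $\mathbb R^D\times\mathbb R^{D^*}$ as $\mathbf x=(x,x^*)$. A set of such points is *concordant* if any three of them satisfy

$$\|x-y\|<\|x-z\|\ \Longrightarrow\ \|x^*-y^*\|\le\|x^*-z^*\|. \tag{1}$$

This condition is symmetric in the two factors and passes to the closure.

**Theorem 1 (Dimension above one is an ordinal invariant)** *Let $\pi$ be a probability measure on $\mathbb R^D\times\mathbb R^{D^*}$ with concordant support, whose marginals $\mu,\mu^*$ have no atoms. Then for $\pi$-almost every $\mathbf x$,*

$$\max\{1,\underline d_\mu(x)\}=\max\{1,\underline d_{\mu^*}(x^*)\},\qquad \max\{1,\overline d_\mu(x)\}=\max\{1,\overline d_{\mu^*}(x^*)\}.$$

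Together with Frostman's lemma, this shows that a Borel bijection $x\mapsto x^*$ between Borel sets that satisfies (1) preserves $\max\{1,\dim_H\}$.

### 3.1 Reduction to a Counting Statement

In proving Theorem 1 we may make the following **regularity assumptions**.

- **(R1)** The support $\mathcal E$ of $\pi$ is compact, with diameter at most 1.
- **(R2)** Every polynomial of degree at most 2 that vanishes on a set of positive measure vanishes on $\mathcal E$. Neither marginal gives mass to a hyperplane.
- **(R3)** Let $\mathcal Q$ be the space of polynomials of degree at most 2 that vanish on $\mathcal E$. The subspaces $U(\mathbf x)=\{\nabla_xq(\mathbf x):q\in\mathcal Q\}$ and $U^*(\mathbf x)=\{\nabla_{x^*}q(\mathbf x):q\in\mathcal Q\}$ have constant dimension on $\mathcal E$. Hence they depend continuously on $\mathbf x\in\mathcal E$.

Indeed, suppose that the conclusion fails on a set of positive measure. Choose a linear space of polynomials of degree at most 2, of maximal dimension, whose common zeros meet this set in positive measure. Restrict $\pi$ to the intersection, and replace each factor by the affine hull of the support of its marginal. Now (R2) holds, and it survives further restriction. Restrict to a small compact set of positive measure on which both dimensions in (R3) are constant, and normalize. By (F1), the conclusion fails for the new measure too.

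We record some consequences. If $\mathbf y,\mathbf z\in\mathcal E$ had $y^*=z^*$ and $y\ne z$, then by (1) a whole neighborhood of $\mathbf y$ in $\mathcal E$ would have second component $y^*$, giving an atom. By symmetry and compactness, $\mathcal E$ is the graph of a homeomorphism. It has no isolated points.

For a *center* $\mathbf x\in\mathcal E$ let $g_{\mathbf x}(\mathbf z)=\|x-z\|^2$ and $g^*_{\mathbf x}(\mathbf z)=\|x^*-z^*\|^2$. Let $\omega(t)$ be the supremum of the mass that either marginal gives to the closed $t$-neighborhood of a hyperplane. By (R1) and (R2), $\omega(t)\to0$ as $t\to0$. The number $|g_{\mathbf x}(\mathbf z)-g_{\mathbf x}(\mathbf y)|$ equals $2\|z-y\|$ times the distance from $x$ to the bisector of $y$ and $z$. So for distinct $\mathbf y,\mathbf z\in\mathcal E$,

$$|g_{\mathbf x}(\mathbf z)-g_{\mathbf x}(\mathbf y)|\le2\|z-y\|,\qquad \pi\{\mathbf x:|g_{\mathbf x}(\mathbf z)-g_{\mathbf x}(\mathbf y)|\le2t\|z-y\|\}\le\omega(t). \tag{2}$$

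For a second center $\hat{\mathbf x}$,

$$g_{\hat{\mathbf x}}(\mathbf z)-g_{\hat{\mathbf x}}(\mathbf y)=g_{\mathbf x}(\mathbf z)-g_{\mathbf x}(\mathbf y)+2\langle x-\hat x,z-y\rangle. \tag{3}$$

The same statements hold with stars.

A point $\mathbf y\in\mathcal E$ is *$K$-calibrated at level $j$* if there is $\mathbf z\in\mathcal E$ for which both $\|z-y\|$ and $\|z^*-y^*\|$ lie in $[2^{-j}/K,\,K2^{-j}]$. In a cube of level $j\ge0$ in $\mathbb R^D$, count the subcubes of level $j+l$ that contain the first component of a point that is $K$-calibrated at none of the levels $j,\dots,j+l$. Let $m_K(l)$ be the maximum of this count over all $j$ and all cubes, or 1 if the maximum is 0.

**Proposition 2 (Uncalibrated scales are at most one-dimensional)** *Under (R1)–(R3), for every $\kappa>1$ there is $K$ with $m_K(l)=O(2^{\kappa l})$.*

### 3.2 Proof of Proposition 2

The integers $m_K(l)$ are submultiplicative in $l$ and non-increasing in $K$. Let $m(l)$ be their value for large $K$, and let

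$$s=\lim_l\frac{\log m(l)}{l}=\inf_l\frac{\log m(l)}{l}.$$

If $s\le1$, choose $l$ and $K$ with $m_K(l)\le2^{\kappa l}$, and the proposition follows by submultiplicativity. **We assume $s>1$** and derive a contradiction.

For every $N$ we have $m_N(N)\ge2^{sN}$. Take a cube, of level $j_0$ say, that attains $m_N(N)$. In each counted subcube pick one point that is $N$-calibrated at none of the levels $j_0,\dots,j_0+N$. Let $\mathbf Y=(Y,Y^*)$ be uniform on these points, and let $J$ be independent and uniform on $\{j_0,\dots,j_0+N-1\}$.

All following probability statements hold for $N$ sufficiently large, the other parameters and the centers being fixed. Replacing $J$ by $J+a$ for a fixed integer $a$ changes probabilities by $o(1)$. Define

$$\mathcal S(R)=\{\mathbf z\in\mathcal E:\|z-Y\|\le R2^{-J}\},\qquad \rho(R)=\max_{\mathbf z\in\mathcal S(R)}\|z^*-Y^*\|>0.$$

By (1),

$$\mathbf w\in\mathcal E\setminus\mathcal S(R)\ \Longrightarrow\ \|w^*-Y^*\|\ge\rho(R). \tag{4}$$

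**Lemma 3 (One-dimensional events are rare)** *Fix $1<s'<s$. There are numbers $\delta_l\to0$ such that the following holds for all fixed $a$ and $l$. An event that, given $J$ and $[Y]_{J+a}$, leaves at most $2^{s'l}$ possible values of $[Y]_{J+a+l}$ has probability at most $\delta_l$.*

**Proof:** We may take $a=0$. Let $I_l$ be minus the logarithm of the conditional probability of the observed $[Y]_{J+l}$, given $J$ and $[Y]_J$. Since $H([Y]_{j_0})=0$ and $H([Y]_{j_0+N})\ge sN$, telescoping gives $\mathbb EI_l\ge sl-o(1)$.

Given $J\le j_0+N-l$ and $[Y]_J$, there are at most $m(l)$ possible values. Hence $I_l>\log m(l)+u$ has conditional probability at most $2^{-u}$, and $\mathbb E(I_l-\log m(l))^+\le2$. It follows that

$$\mathbb E|I_l-\log m(l)|\le\log m(l)-sl+5=o(l).$$

For $s'<s''<s$, the event has probability at most $\mathbb P(I_l\le s''l)+2^{(s'-s'')l}$, which tends to 0 with $l$. □

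A *$c$-triangle* is a pair $\mathbf z_1,\mathbf z_2\in\mathcal S(1)$ for which the vectors $v_i=2^J(z_i-Y)$ span a parallelogram of area at least $c$. Then $c\le\|v_i\|\le1$.

**Lemma 4 (Neither space degenerates)** *Let $\delta>0$.*

*(a) There is $c>0$ such that a $c$-triangle exists with probability at least $1-\delta$.*

*(b) For all $0<R<R'$ there is $T$ with $\mathbb P(\rho(R')>T\rho(R))\le\delta$.*

**Proof:** (a) Suppose there is no $4^{-l}$-triangle. By considering the longest vector $z-Y$, we see that the first components of $\mathcal S(1)$ lie within $2^{-J-l}$ of a line. Fix $a$ with $2^a\ge\sqrt D$. The cube of level $J+a$ containing $Y$ then has $O(2^l)$ occupied subcubes of level $J+a+l$. Apply Lemma 3.

(b) By shifting $J$ and iterating, it suffices to treat $R=1$, $R'=2$. Fix $c>0$. Call $\mathbf y$ *bad* at level $j$ if, for $(\mathbf Y,J)=(\mathbf y,j)$, we have $\rho(2)>T\rho(1)$ and some $\mathbf z\in\mathcal S(1)$ satisfies $\|z-y\|\ge c2^{-j}$.

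In a cube of level $j-l$, take a maximal family of bad points $\mathbf y_1,\dots,\mathbf y_h$ whose first components are more than $3\cdot2^{-j}$ apart. Let $\mathbf z_1,\dots,\mathbf z_h$ be their companions. Trivially $h=O(2^{Dl})$. For a center $\mathbf x$, let $\Lambda_i$ be the interval with endpoints $g_{\mathbf x}(\mathbf y_i)$ and $g_{\mathbf x}(\mathbf z_i)$. For almost every center, the $2h$ endpoints are distinct.

Let $\mathbf w\in\{\mathbf y_{i'},\mathbf z_{i'}\}$ with $i'\ne i$. By (4), $\|w^*-y_i^*\|>T\|z_i^*-y_i^*\|$. If $g_{\mathbf x}(\mathbf w)$ lies in the interior of $\Lambda_i$, then (1) and (2) give

$$|g^*_{\mathbf x}(\mathbf w)-g^*_{\mathbf x}(\mathbf y_i)|\le|g^*_{\mathbf x}(\mathbf z_i)-g^*_{\mathbf x}(\mathbf y_i)|\le2\|w^*-y_i^*\|/T.$$

This happens for a set of centers of measure at most $\omega(1/T)$. So if $T$ is large in terms of $l$, the intervals are pairwise disjoint for at least half of the centers. For these centers their total length is $O(2^{l-j})$.

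Fix $t>0$ with $\omega(t)\le1/4$. By (2), each $\Lambda_i$ has length at least $2tc2^{-j}$ for three quarters of the centers. Integrating over the centers with disjoint intervals yields $h=O(2^l/c)$. Thus bad points occupy $O(2^l/c)$ subcubes of level $j$. Now choose $c$ by (a), then $l$ by Lemma 3, and then $T$. □

For a center $\mathbf x$ define the normalized functions

$$F(\mathbf z)=2^J\big(g_{\mathbf x}(\mathbf z)-g_{\mathbf x}(\mathbf Y)\big),\qquad F^*(\mathbf z)=\big(g^*_{\mathbf x}(\mathbf z)-g^*_{\mathbf x}(\mathbf Y)\big)/\rho(1).$$

Both are bounded by 2 in absolute value on $\mathcal S(1)$. We call $\mathbf Y$ *$(R,R',\eta)$-saturated for $\mathbf x$* if every point of $F(\mathcal S(R'))\cap[-10,10]$ is within $\eta$ of $F(\mathcal S(R))$.

**Lemma 5 (Distant points add no new distances)** *After passing to a subsequence of the $N$, the following holds. For every $\eta\in(0,1)$ there are $R\in\mathbb N$ and a set $\mathcal G\subseteq\mathcal E$ with $\pi(\mathcal G)\ge1/2$ such that, for every $\mathbf x\in\mathcal G$ and every integer $R'>R$, the point $\mathbf Y$ is $(R,R',\eta)$-saturated for $\mathbf x$ with probability at least $1-\eta$.*

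**Proof:** Consider $\mathbb E\int_{-11}^{11}\operatorname{dist}(t,F(\mathcal S(R)))\,dt$. It is bounded because $F(\mathbf Y)=0$. By (3) it is Lipschitz in $\mathbf x$, uniformly in $N$. So along a subsequence it converges to a limit $\Psi_R(\mathbf x)$ for all $R\in\mathbb N$ and all $\mathbf x$.

As $R$ grows, $\Psi_R$ decreases to some $\Psi_\infty$. Choose $R$ such that $\mathcal G=\{\Psi_R-\Psi_\infty<\eta^3/2\}$ has measure at least $1/2$. If saturation fails, the integral drops by at least $\eta^2/2$ between $R$ and $R'$. Markov's inequality finishes the proof. □

**Lemma 6 (Partners on the same sphere)** *There are $p,c_0\in(0,1)$, depending only on $s$ and $D$, with the following property. For every center $\mathbf x$, invertible linear map $L$ of $\mathbb R^D$ and integer $a$, there is a random point $\tilde{\mathbf Y}$ such that $(\tilde{\mathbf Y},J)$ has the law of $(\mathbf Y,J)$ and*

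$$|g_{\mathbf x}(\tilde{\mathbf Y})-g_{\mathbf x}(\mathbf Y)|\le2^{-j_0-N},\qquad\|L(\tilde Y-Y)\|_\infty\le2^{-J-a}.$$

*With probability at least $p$ this partner is* successful*, meaning that*

$$\|L(\tilde Y-Y)\|_\infty>c_02^{-J-a}\quad\text{and}\quad\tilde\rho(1)\le\rho(1).$$

*Here $\tilde\rho$ is defined like $\rho$, with $\tilde{\mathbf Y}$ in place of $\mathbf Y$.*

**Proof:** Let $Z=[g_{\mathbf x}(\mathbf Y)]_{j_0+N}$. Let $\tilde{\mathbf Y}$ be a conditionally independent copy of $\mathbf Y$ given $W=(J,Z,[LY]_{J+a})$. Only the probability of success needs proof.

By (2), $H(Z)\le N+O(1)$. Therefore $H([LY]_{j_0+N}\mid Z)\ge(s-1)N-O_L(1)$, while $H([LY]_{j_0})=O_L(1)$. Telescoping gives, for fixed $b\in\mathbb N$,

$$H([LY]_{J+a+b}\mid W)\ge(s-1)b-o(1).$$

The left side does not change if we also condition on $\tilde{\mathbf Y}$. Let $\theta$ be the probability that $\|L(\tilde Y-Y)\|_\infty>2^{-J-a-b}$. Revealing whether this event occurs bounds the left side by $1+D\log3+\theta Db$. So $\theta\ge(s-1)/(2D)$ for a suitable $b=b(s,D)$. Since the two points are exchangeable given $J$, we can take $c_0=2^{-b}$ and $p=(s-1)/(4D)$. □

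It is essential that $p$ and $c_0$ do not depend on $L$.

**Lemma 7 (Geometric argument: the ruler)** *There is an absolute constant $C_1$ with the following property. For every $\gamma\in(0,1/100)$ there is a set of centers of measure at least $1/2$ such that, for each of them, with probability at least $p/2$,*

$$|F(\mathbf z_1)F^*(\mathbf z_2)-F(\mathbf z_2)F^*(\mathbf z_1)|\le C_1\gamma\qquad\text{for all }\mathbf z_1,\mathbf z_2\in\mathcal S(1). \tag{5}$$

**Proof:** *Parameters.* Let $h=\lceil4/p\rceil$. Choose integers $a_1<\dots<a_h$ with $2^{-a_1}\le\gamma$ and $2^{-a_{i+1}}\le\gamma c_02^{-a_i}$. Choose $\eta>0$ with

$$8\eta\le\gamma c_02^{-a_h},\qquad (h+1)(D+2)\eta\le p/8.$$

Take $R$ and $\mathcal G$ from Lemma 5. By Lemma 4, take $T$ with $\mathbb P(\rho(R)>T\rho(1))\le\eta$. After removing a null set from $\mathcal G$, every neighborhood of each of its points meets $\mathcal G$ in positive measure.

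Fix $\mathbf x\in\mathcal G$. By (R2) there are $\mathbf x_1,\dots,\mathbf x_D\in\mathcal G$, within $\eta/(2R+2T)$ of $\mathbf x$, such that the map $Lv=(2\langle x-x_i,v\rangle)_{i\le D}$ is invertible. Use Lemma 6 to draw a partner for each of $a_1,\dots,a_h$. Their first components lie within $R_12^{-J}$ of $Y$, for an integer $R_1\ge1$ depending on $L$.

The expected number of successful partners is at least $ph$. So at least two are successful with probability at least $p-1/h\ge3p/4$. With probability at least $p/2$ we have in addition:

- $\mathbf Y$ and all partners are $(R,R+R_1,\eta)$-saturated for $\mathbf x,\mathbf x_1,\dots,\mathbf x_D$;
- the inequality $\rho(R)\le T\rho(1)$ holds at $\mathbf Y$ and at all partners;
- $2^{J-j_0-N}\le\eta$.

We show that (5) holds on this event.

*Two clusters.* Let $\tilde{\mathbf Y}$ be a successful partner, with index $i$. Let $\hat{\mathbf x}\in\{\mathbf x_1,\dots,\mathbf x_D\}$ correspond to a coordinate of $L(\tilde Y-Y)$ of largest absolute value. Define $\hat F,\hat F^*$ like $F,F^*$, with center $\hat{\mathbf x}$. Put

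$$\tau=2^{J+1}\langle x-\hat x,\tilde Y-Y\rangle,\qquad\tau^*=2\langle x^*-\hat x^*,\tilde Y^*-Y^*\rangle/\rho(1).$$

Then $c_02^{-a_i}<|\tau|\le2^{-a_i}$. Let $\mathcal S=\mathcal S(R)$, and let $\tilde{\mathcal S}$ be the corresponding set around $\tilde{\mathbf Y}$. By (3), up to errors of at most $\eta$,

$$(\hat F,\hat F^*)=(F,F^*)\ \text{ on }\mathcal S,\qquad(\hat F,\hat F^*)=(F+\tau,F^*+\tau^*)\ \text{ on }\tilde{\mathcal S}. \tag{6}$$

The bound on the last error uses $\tilde\rho(R)\le T\tilde\rho(1)\le T\rho(1)$.

We have $|F(\tilde{\mathbf Y})|\le1$ and $|\hat F(\tilde{\mathbf Y})|\le1$. So by saturation, any value in $[-8,8]$ that $F$ takes on one of $\mathcal S,\tilde{\mathcal S}$ is within $\eta$ of a value that it takes on the other. The same holds for $\hat F$.

*Density.* Let $t\in F(\mathcal S)\cap[-7,7]$. Move to $\tilde{\mathcal S}$ keeping $F$ nearly fixed, and move back keeping $\hat F$ nearly fixed. By (6), $F(\mathcal S)$ has a point within $4\eta$ of $t+\tau$. Exchanging the roles of $F$ and $\hat F$ gives a point within $4\eta$ of $t-\tau$. Starting from $t=0$, we find that $F(\mathcal S)$ meets every subinterval of $[-7,7]$ of length $2|\tau|$.

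Of two successful partners, apply this to the one with the larger index. From now on let $\tilde{\mathcal S},\hat{\mathbf x},\tau,\tau^*$ refer to the other one. By the choice of the $a_i$ and saturation, both $F(\mathcal S)$ and $F(\tilde{\mathcal S})$ meet every subinterval of $[-6,6]$ of length $3\gamma|\tau|$.

*One step.* Let $\mathbf z_1,\mathbf z_2\in\mathcal S$ have $F$-values in $[-5,5]$. Write $\Delta=F(\mathbf z_2)-F(\mathbf z_1)$ and $\Delta^*=F^*(\mathbf z_2)-F^*(\mathbf z_1)$. We claim that

$$\Delta\ge\tau+5\gamma|\tau|\ \Rightarrow\ \Delta^*\ge\tau^*-2\eta,\qquad\Delta\le\tau-5\gamma|\tau|\ \Rightarrow\ \Delta^*\le\tau^*+2\eta. \tag{7}$$

For the first implication, choose $\mathbf w\in\tilde{\mathcal S}$ with $F(\mathbf z_1)<F(\mathbf w)<F(\mathbf z_1)+4\gamma|\tau|$. By (6), $\hat F(\mathbf w)<\hat F(\mathbf z_2)$. Concordance at both centers and (6) give

$$F^*(\mathbf z_1)\le F^*(\mathbf w)\le\hat F^*(\mathbf w)-\tau^*+\eta\le\hat F^*(\mathbf z_2)-\tau^*+\eta\le F^*(\mathbf z_2)-\tau^*+2\eta.$$

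The second implication follows in the same way, with $F(\mathbf w)$ just below $F(\mathbf z_1)$. Exchanging $\mathbf z_1$ and $\mathbf z_2$ shows that (7) also holds for $(-\tau,-\tau^*)$. So we may assume $\tau>0$.

*Many steps.* Suppose $\Delta\ge1/2$. Divide $[F(\mathbf z_1),F(\mathbf z_2)]$ into $u$ equal parts, and move each inner division point by at most $3\gamma\tau$ into $F(\mathcal S)$. Summing (7) gives

$$\Delta^*\ge u(\tau^*-2\eta)\ \text{ for }u=\Big\lfloor\frac{\Delta}{(1+11\gamma)\tau}\Big\rfloor,\qquad\Delta^*\le u(\tau^*+2\eta)\ \text{ for }u=\Big\lceil\frac{\Delta}{(1-11\gamma)\tau}\Big\rceil.$$

In both cases $u\tau=\Delta+O(\gamma)$ and $u\eta=O(\gamma)$. With $\lambda=\tau^*/\tau$ we obtain $|\Delta^*-\lambda\Delta|=O(\gamma)(1+|\lambda|)$.

Fix $\mathbf z_1$ with $|F(\mathbf z_1)+3|\le1/2$. Apply the last bound with $\mathbf z_2=\mathbf z\in\mathcal S(1)$ and with $\mathbf z_2=\mathbf Y$, and subtract. This shows that all points $(F(\mathbf z),F^*(\mathbf z))$ with $\mathbf z\in\mathcal S(1)$ lie within $O(\gamma)$ of the line through the origin with slope $\lambda$. As they lie in $[-2,2]^2$, (5) follows. □

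**Proof of Proposition 2:** Fix $\gamma$. By Lemma 7 and Fatou's lemma, the expected measure of the set of centers satisfying (5) is at least $p/5$ for large $N$. So with probability at least $p/10$, this set has measure at least $p/10$.

By Lemma 4 there are $c$ and $T_0$, independent of $\gamma$, such that with probability at least $1-p/20$ there is a $c$-triangle $\mathbf z_1,\mathbf z_2$ and $\rho(1)\le T_0\rho(c/2)$. By (4), the vectors $v_i^*=(z_i^*-Y^*)/\rho(1)$ then have norms in $[1/T_0,1]$.

Let $\gamma\to0$, and choose outcomes in both events with $N\to\infty$ and $J\to\infty$. Then $\rho(1)\to0$, since $\mathcal E$ is the graph of a continuous map. Pass to a subsequence along which $\mathbf Y\to\mathbf y$ and the vectors $v_i,v_i^*$ converge, and denote their limits by the same letters. The limits $v_1,v_2$ are linearly independent, and $v_1^*,v_2^*$ are nonzero. Uniformly in the center,

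$$F(\mathbf z_i)\to2\langle y-x,v_i\rangle,\qquad F^*(\mathbf z_i)\to2\langle y^*-x^*,v_i^*\rangle.$$

By (5), the polynomial

$$q(\mathbf x)=\langle x-y,v_1\rangle\langle x^*-y^*,v_2^*\rangle-\langle x-y,v_2\rangle\langle x^*-y^*,v_1^*\rangle$$

vanishes on a set of measure at least $p/10$. By (R2), $q\in\mathcal Q$.

Recall that $\mathbf Y$ is not $N$-calibrated at level $J$. So $2^J\|z_1^*-Y^*\|\notin[1/N,N]$, and along a subsequence $2^J\rho(1)$ tends to $0$ or to $\infty$.

Suppose that it tends to $0$. For every $f\in\mathcal Q$,

$$0=2^J\big(f(\mathbf z_i)-f(\mathbf Y)\big)\to\langle\nabla_xf(\mathbf y),v_i\rangle.$$

Thus $V=\operatorname{span}(v_1,v_2)$ is orthogonal to $U(\mathbf y)$. On the other hand,

$$\nabla_xq(\mathbf x)=\langle x^*-y^*,v_2^*\rangle v_1-\langle x^*-y^*,v_1^*\rangle v_2$$

belongs to $V\cap U(\mathbf x)$, and by (R2) it is nonzero for almost every $\mathbf x$. Let such points tend to $\mathbf y$. By (R3), $V\cap U(\mathbf y)$ contains a unit vector, which is a contradiction.

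If $2^J\rho(1)\to\infty$, we divide $f(\mathbf z_i)-f(\mathbf Y)$ by $\rho(1)$ instead, and find that $V^*=\operatorname{span}(v_1^*,v_2^*)$ is orthogonal to $U^*(\mathbf y)$. The vector

$$\nabla_{x^*}q(\mathbf x)=\langle x-y,v_1\rangle v_2^*-\langle x-y,v_2\rangle v_1^*\in V^*\cap U^*(\mathbf x)$$

is a nonzero linear function of $x-y$. So it is nonzero almost everywhere, and we reach the same contradiction. Hence $s\le1$. □

### 3.3 Proofs of the Theorems

**Proof of Theorem 1:** Assume (R1)–(R3) and fix $\kappa>1$. Choose $K$ such that Proposition 2 holds both as stated and with the two factors exchanged. Let $2^{-\psi(j)}$ be the $\mu$-mass of the cube of level $j$ containing $y$, and define $\psi^*(j)$ likewise. For almost every $\mathbf y$, the following three statements hold, with constants depending on $\mathbf y$.

(i) For each fixed $t>0$ we have $-\log\mu(B(y,t2^{-j}))=\psi(j)+O(\log j)$, and likewise with stars. Indeed, for a fixed integer $M$, the cubes of level $j$ that carry less than $j^{-2}$ times the mass of their $M2^{-j}$-neighborhood have total mass $O(j^{-2})$. Apply the Borel–Cantelli lemma, and note that the ball contains the cube of $y$ of some level $j+O(1)$. In particular, $\psi(j+1)=\psi(j)+O(\log j)$.

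(ii) If $\mathbf y$ is $K$-calibrated at level $j$, then $\psi(j)=\psi^*(j)+O(\log j)$. This follows from (i), because (1) gives $\mu(B(y,2^{-j-1}/K))\le\mu^*(B(y^*,K2^{-j}))$ and vice versa.

(iii) If no level strictly between $j$ and $j'\ge j$ is calibrated, then $\psi(j')\le\psi(j)+\kappa(j'-j)+O(\log j')$, and likewise with stars. Indeed, by Proposition 2, the points that are uncalibrated at all levels $j,\dots,j'$ and satisfy $\psi(j')>\psi(j)+\kappa(j'-j)+3\log j'$ have measure $O(j'^{-3})$. This is summable over pairs $j\le j'$, and (i) takes care of the endpoints.

Given a large $j$, let $j_1\le j$ be the last calibrated level, or 0 if there is none. Then

$$\psi(j)\le\psi^*(j_1)+\kappa(j-j_1)+O(\log j).$$

Hence $\overline d_\mu(y)\le\max\{\kappa,\overline d_{\mu^*}(y^*)\}$. If only finitely many levels are calibrated, we even get $\overline d_\mu(y)\le\kappa$. Otherwise let $j_2\ge j$ be the next calibrated level. Then

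$$\psi(j_2)\le\psi^*(j)+\kappa(j_2-j)+O(\log j_2).$$

In either case $\underline d_\mu(y)\le\max\{\kappa,\underline d_{\mu^*}(y^*)\}$. Let $\kappa$ decrease to 1, and exchange the factors. □

**Proof of the Main Theorem:** Write $d_+=\max\{1,d\}$. Since $d>0$, the measure $\mu$ has no atoms.

*The data provide one embedding.* By Egorov's theorem there is a set $S$ of positive measure with $\mu(S\cap B(x,r))=O(r^{d/2})$, uniformly in $x$. We may assume that $S\subseteq B(z,r_0)$, where $r_0\le1/2$ and $\mu(B(z,3r_0))<\liminf k/n$. After a translation, $S\subseteq[0,1]^D$.

Almost surely, the empirical measures $\mu_n$ converge weakly to $\mu$, and for large $n$ the ball $B(z,3r_0)$ contains fewer than $k$ sample points. By the Vapnik–Chervonenkis inequality, almost surely also $|\mu_n(S\cap B)-\mu(S\cap B)|\le n^{-2/5}$ for large $n$ and all balls and axis-parallel boxes $B$. Fix such a sample sequence.

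The sample points in $S$ form a clique. Padded with zeros, they are a $C$-embedding for all $C\ge C_0$ and $n\ge n_0$, with suitable $C_0,n_0$. Let $\nu_n$ be their empirical measure. For $j\le\sqrt{\log n}$, a shifted grid of level $j$ has $n^{o(1)}$ cells meeting $S$. So $e_j(\nu_n)=e_j(\mu(\cdot\mid S))+o(1)$, uniformly in these $j$. By (F1) and (F2),

$$\max_{C_n\le j\le\sqrt{\log n}}|e_j(\nu_n)-d_+|\to0\qquad\text{whenever }C_n\to\infty. \tag{8}$$

*Every fixed $C\ge C_0$ is eventually admissible.* Let $\mathcal K$ be the compact set of all weak limit points, as $n\to\infty$, of empirical measures of $C$-embeddings. Let $\nu\in\mathcal K$. Along a subsequence, the empirical measures of the pairs $(x_i,x_i^*)$, $i\in A$, converge to a measure $\pi$ with second marginal $\nu$ and first marginal at most $C\mu$.

The measure $\nu$ has no atoms, by the second condition on embeddings. The support of $\pi$ is concordant by the first condition, because a violation of (1) is an open condition. Theorem 1, (F1) and (F2) now give $e_j(\nu)\to d_+$.

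Thus the $e_j$ are uniformly bounded continuous functions on $\mathcal K$ that converge pointwise to the constant $d_+$. By dominated convergence they converge weakly in the Banach space of continuous functions on $\mathcal K$. By Mazur's lemma, a weak limit is a norm limit of convex combinations. So some finite convex combination $e$ of the $e_j$, $j\ge C$, satisfies $|e-d_+|<1/(2C)$ on $\mathcal K$. By compactness and continuity, the same holds on all $C$-embeddings for large $n$. Hence $C$ is admissible.

Consequently, the largest admissible value $C_n$ tends to infinity. The data provide one of the $C_n$-embeddings. So $E_{\rm CON}$ is within $1/C_n$ of a convex combination of the numbers $e_j(\nu_n)$, $C_n\le j\le\sqrt{\log n}$. The theorem follows from (8). □

## 4 COUNTEREXAMPLES

### 4.1 Dimension at Most One

**Theorem 8 (The threshold is exact)** *There are distributions $\mu_d$ on $\mathbb R$, one of each dimension $d\in(0,1]$, whose samples can be coupled so that they have the same lists for all $n$ and $k$.*

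**Proof:** Let the digits $a_t$ be independent and uniform on $\{0,\dots,t\}$, and put $r_t=4^{-t}/(t+1)!$. Let $\mu_d$ be the law of $\sum_{t\ge1}a_tr_t^{1/d}$. Since $1/d\ge1$,

$$\sum_{u>t}2u\,r_u^{1/d}\le r_t^{1/d}\sum_{u>t}2u\,r_u/r_t\le\tfrac47\,r_t^{1/d}. \tag{9}$$

Fixing the first $t$ digits therefore gives sets of mass $1/(t+1)!$ and diameter at most $r_t^{1/d}$, at mutual distance at least $r_t^{1/d}/2$. As $\log r_{t+1}\sim\log r_t\sim-\log(t+1)!$, the dimension is $d$.

Use the same digits for all $d$. We have $|x-y|^2-|x-z|^2=(y-z)(y+z-2x)$. By (9), each factor has the sign of its first nonzero coefficient, and this does not depend on $d$. □

### 4.2 Short Lists

If distances are observed, the nearest neighbor alone reveals the dimension. Without them, local information is not enough. The following construction is related to the lattice examples of Falconer (1985).

**Theorem 9 (The lists must be long)** *Suppose that $\log(n/k)/\log\log n\to\infty$. Let $0<d<d'<D/2$. There are distributions on $\mathbb R^D$ of dimensions $d$ and $d'$ whose samples can be coupled so that, along a sequence of sample sizes, their lists coincide with probability tending to 1. In particular, no estimator is consistent for both.*

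**Proof:** We construct positive integers $b_t$ with partial sums $B_t$. Let $n$ run through a sufficiently sparse sequence. For each such $n$, append ones until we reach an index $t_0$ with $B_{t_0}=\lfloor\log(n/k)/(2D)\rfloor$. Then append $\ell=2\lceil\log n\rceil$ entries equal to

$$b=\big\lceil\sqrt{\log(n/k)\log\log n}\,\big\rceil.$$

By assumption $b=o(B_{t_0})$ and $\log\ell=o(b)$. In particular, $B_{t+1}/B_t\to1$.

Let the digits $a_t$ be independent and uniform on $\{0,\dots,2^{b_t}-1\}^D$. Consider $\sum_ta_t2^{-\beta B_t}$ for $\beta=D/d$ and for $\beta=D/d'$, with the same digits. In both cases $\beta>2$. In each coordinate, the digits after the $t$-th contribute at most $\frac132^{-\beta B_t}$. So the cylinders of depth $t$ have mass $2^{-DB_t}$, diameter $O(2^{-\beta B_t})$ and mutual distance at least $\frac232^{-\beta B_t}$. The dimension is therefore $D/\beta$.

Fix $n$ in the sequence, and put $q=2^b$ and $\lambda=q^{-\beta}$. There are at most $\sqrt{n/k}$ cylinders of depth $t_0$. By Chernoff's bound, with probability tending to 1 each contains more than $k$ sample points. Their diameters are $O(q\lambda)=o(1)$ times their distances, so every list stays within one cylinder.

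Take three distinct sample points $x,y,z$ in one cylinder, and denote their next digits by $x_v,y_v,z_v$ for $1\le v\le\ell$. Then

$$2^{2\beta B_{t_0}}\big(\|x-y\|^2-\|x-z\|^2\big)=\sum_{u=2}^{\ell}c_u\lambda^u+O(\ell q^2\lambda^{\ell+1}),$$

where

$$c_u=\sum_{v+w=u}\langle y_v-z_v,\;y_w+z_w-2x_w\rangle.$$

The $c_u$ are integers of size $O(\ell q^2)$ that do not depend on $\beta$, and $\ell q^2\lambda\to0$. Unless they all vanish, the first nonzero one decides the comparison for both values of $\beta$.

The points $y,z$ agree in the first $\ell/2$ of these digits with probability at most $q^{-\ell/2}$. Otherwise let $v$ be the first index at which they differ. For $w\le\ell/2$, the coefficient $c_{v+w}$ equals $-2\langle y_v-z_v,x_w\rangle$ plus a function of $y,z,x_1,\dots,x_{w-1}$. So it vanishes with conditional probability at most $1/q$. By a union bound, the probability that all coefficients vanish for some triple is at most $2n^3q^{-\ell/2}\le2n^{3-b}\to0$. □

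For example, if $k\le n^{0.99}$, no method based on the lists or on the unweighted $k$-nearest neighbor graph distinguishes dimension 2 from dimension 10 for all distributions in $\mathbb R^{21}$.

## 5 DISCUSSION

Kleindessner and von Luxburg (2015) showed that the dimension of a regular density can be estimated without distances. Our results determine how far this phenomenon extends. Among all distributions of positive dimension $d$ on Euclidean spaces, comparisons determine exactly $\max\{1,d\}$, and one estimator recovers this number. They also explain the role of the manifold assumption. It is not needed for the dimension to be visible in ordinal data, but by Theorem 9 some assumption is needed for it to be visible in small neighborhoods.

Our estimator establishes what is possible in principle. It searches over all embeddings, the proof gives no rate of convergence, and we have not tested it on data. We do not know whether a polynomial-time estimator has the same guarantee, or whether the polylogarithmic gap between the Main Theorem and Theorem 9 can be closed.
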